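# NONCOMPUTABLE RELATIVE VALUES IN INFINITE-HORIZON STOCHASTIC CONTROL: THE STRICTLY POSITIVE FINITE CASE

Claude

*Autonomous unpublished manuscript*

## Abstract

For a reachable and detectable finite probabilistic system (a partially observed Markov decision process), Platzman proved that damped value iteration converges to a continuous solution of the average-reward optimality equation. He also proved that a stationary policy on the state estimate is optimal. We show that neither conclusion can be made effective, even for a single system with rational data whose transition matrices are arbitrarily close to uniform.

In one such system no continuous solution is computable, and value iteration approaches the solution set more slowly than every computable rate. In a second, no optimal deterministic stationary policy is computable, although an optimal nonstationary strategy is. In both cases we determine exactly which oracles supply the missing object, and show that no rational reachable and detectable system requires more.

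## I. INTRODUCTION

The fixed point theorem of Platzman [14, 15] delivers three objects: the optimal gain, a relative value function, and an optimal stationary policy. The gain comes with an explicit error bound, so it can be computed to any accuracy. The relative value function is the limit of an explicit iteration, for which no rate is given. When the state is observed, the same iteration converges geometrically [16, 19]. One might expect a similar estimate whenever the state estimator forgets its past quickly enough.

This paper shows that there is no such estimate, and that changing the algorithm or choosing another continuous solution does not help. Our systems have rational data and independent outputs. Their estimators contract by an arbitrarily small prescribed factor at every step.

To see the mechanism, imagine an operator who taps a key. On completing an interval of length $n$ between taps he pays a deposit $p^{4n}$. He recovers it in full only if the next interval also has length $n$, and he then owes a new deposit. He can therefore keep a rhythm forever at no further net cost, but he cannot stop for free.

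Meanwhile a biased coin is tossed. Whenever a tail falls on a tap, he must begin writing out the computation of a fixed machine on input $n$, and continue for as long as heads appear. If he reaches acceptance, he may stop tapping and keep the refund. A rejecting computation cannot be completed, and each attempt at it has a small expected cost. These costs accumulate, so he eventually does better to break the rhythm. The deposit is thus worth its face value if the machine accepts $n$, and at most half of that if the machine rejects $n$. Every continuous solution of the optimality equation must reflect this difference.

Two difficulties arise. The rules must be enforced by a finite system that forgets almost everything at each step. And a false step late in a computation can be fined only slightly, yet cheating must not pay.

The paper is arranged as follows.

- Problem formulation: the model, the notion of computability, and earlier work.
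- Patterns and machines: two tools for the construction.
- The deposit system: the construction and its analysis.
- The noncomputability theorem: the main result, a matching upper bound, and the case of a unique solution.
- Stationary controllers: the second example.

## II. PROBLEM FORMULATION

### a) The plant model

We use the notation of [14]. A finite probabilistic system (FPS) has finite input and output sets $U,Y$ and states $1,\dots,N$. In state $i$, input $u$ produces output $y$ and next state $j$ with probability $P_{ij}(y|u)$, and earns $R(i,u,y,j)$. The FPS is *rational* if all these numbers are rational.

Let $\Pi$ be the set of stochastic row $N$-vectors, with the $\ell_1$ norm. Let $\pi^0$ be the uniform vector and $\nu$ the column of ones. For a word $z$ over $Z=U\times Y$, let $P(z)$ be the corresponding matrix product, and put
$$T(\pi,z)=\pi P(z)/\pi P(z)\nu,\qquad \pi(z)=T(\pi^0,z).$$
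A strategy $\gamma$ maps the input-output history $z(k)$ to the next input. From the initial distribution $\pi$, the state estimate is $\eta(k)=T(\pi,z(k))$. The reward at time $k$ is $r(k)$.

The FPS is *reachable* if there are $\rho<1$ and $\xi$ such that, from any $\pi$, any given state can be reached with probability at least $1-\rho$ by a fixed sequence of $\xi$ inputs.

Put $D[\pi,\pi']=1-\max\{c:\pi\ge c\pi',\ \pi'\ge c\pi\}$, and let $a[P]$ be the largest $D$-distance between normalized nonzero rows of $P$. The FPS is *detectable* if there are $a<1$ and $\zeta$ with $E_{\pi,\gamma}\,a[P(z(\zeta))]\le a$ for all $\pi,\gamma$.

**(2.1) Definition.** Let $0<\varepsilon<1$. An FPS is *$\varepsilon$-uniform* if there are numbers $p_y>0$ such that each $P(y|u)/p_y$ is a stochastic matrix with entries in $[(1-\varepsilon)/N,(1+\varepsilon)/N]$.

Such a system is reachable and detectable, with $\xi=\zeta=1$ and $a=2\varepsilon/(1+\varepsilon)$. Under every strategy its outputs are independent with law $(p_y)$. For words $z$ of length $k$,
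$$|T(\pi,z)-T(\pi',z)|\le2\varepsilon^k.\tag{2.2}$$

### b) The optimality equation

Let $q(u)$ be the vector of expected one-step rewards. For continuous $v:\Pi\to\mathbb R$, put
$$[fv](\pi)=\max_u\Big\{\pi q(u)+\sum_y(\pi P(y|u)\nu)\,v(T(\pi,(u,y)))\Big\}.$$
Write $f_\lambda v=\lambda fv+(1-\lambda)v$ and $|v|=\max v-\min v$, and let $\theta$ be the zero function.

A *solution* is a continuous $v$ for which $fv-v$ is constant. The constant is the optimal gain $g$. A solution is *normalized* if $v(\pi^0)=0$. A strategy is *greedy* for $v$ if it always attains the maximum in $[fv](\eta(k))$. Greedy strategies achieve the average reward $g$.

**(2.3) Theorem** ([14, Theorem 5.2], [15]). *If the FPS is reachable and detectable and $0<\lambda<1$, there is a convex solution $v^*$ with $|f_\lambda^k\theta-v^*|\to0$.*

We take $v^*$ to be normalized. In an $\varepsilon$-uniform FPS, every bounded convex function satisfying the equation is continuous, because one-step estimates lie in the relative interior of $\Pi$. Nothing is claimed below about discontinuous functions that satisfy the equation.

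### c) Computability

An oracle *computes* $v$ if some algorithm using it can approximate $v(\pi)$ to any requested accuracy at every rational $\pi$. It computes a stationary policy if some algorithm using it returns the policy's input at every rational $\pi$. Policies and strategies are deterministic throughout.

Let $\varphi_e$ be the $e$-th partial computable function, and put $A_b=\{e:\varphi_e(e)=b\}$ for $b=0,1$. The set $A_0$ is Turing equivalent to the halting problem. A *PA oracle* is one that computes a set containing $A_0$ and disjoint from $A_1$. We use these standard facts [10, 17]:

- No computable oracle is PA.
- A PA oracle computes a member of every nonempty effectively closed subset of $\{0,1\}^{\mathbb N}$.
- Some PA oracles are strictly weaker than the halting problem.

### d) Bibliographic notes

Further conditions for the existence of solutions appear in [6, 8, 9]. For fully observed weakly communicating processes, Zurek and Chen [19] bound the distance to the solution set by a constant times the residual $|fv-v|$, and deduce geometric convergence of damped iteration. Corollary (5.2) excludes every computable analogue under partial observation.

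Madani, Hanks and Condon [11] proved that the gain of a general system cannot be approximated. Chatterjee, Lurie, Saona and Ziliotto [3] showed that for ergodic unobservable systems it can be approximated, while exact comparison with a threshold remains undecidable. These results concern the gain, with the system supplied as input. They do not exclude a computable solution for each individual system.

Neumann [13] showed that computable nonexpansive maps in infinite dimension can lack computable fixed points, and that on the Hilbert cube the fixed point problem is equivalent to weak König's lemma. There the map may be any computable nonexpansive map. Here it must come from finitely many positive rational matrices. We know of no earlier example of this kind.

Several of our tools are borrowed. Lemma (3.1) adapts Turakainen's embedding [18], and the machines are Minsky's [12]. Testing equality by a squared difference is familiar from probabilistic automata; see [2]. Checking a computation by repeatedly comparing rare events goes back to Freivalds [7] and to Condon and Lipton [5]. The gap between terminating and nonterminating strategies is studied as a source of multiple solutions by Bertsekas [1].

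## III. PATTERNS AND MACHINES

### a) Paying for patterns

A *rule* consists of a coefficient and a finite nondeterministic automaton over $Z$ with a positive integer on each edge. Given $t>0$, a path has weight $t^E$, where $E$ is the sum of its integers. For a nonempty word $w$, the rule pays its coefficient times the total weight of the accepting paths labelled $w$.

Given finitely many rules, let $\Psi(z)$ be their total payment for all nonempty suffixes of $z$. Thus each occurrence of a pattern is paid for at its last letter.

**(3.1) Lemma.** *Fix the automata and $\varepsilon$. For every sufficiently small rational $t>0$, any rational coefficients, and any positive rational law $(p_y)$, there is a rational $\varepsilon$-uniform FPS with that output law such that:*

*(a) given the estimate $\pi(z)$, the input $u$ and the output $y$, the expected reward is $\Psi(z(u,y))$;*

*(b) $\pi(z)$ depends only on the longest suffix of $z$ that is a prefix of an accepted word;*

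*(c) an input occurring in no accepted word has expected reward zero from every estimate, and sends every estimate to $\pi^0$.*

*Proof.* Take the disjoint union of the automata, and delete all vertices that lie on no accepting path. Let $N-1$ vertices remain. Let $M(u,y)$ be the matrix of edge weights for the letter $(u,y)$, and let $x_0$ be the indicator row of the initial vertices. Let $c$ be the column that carries each rule's coefficient at its accepting vertices and is zero elsewhere.

Define $x(\varnothing)=0$ and
$$x(z(u,y))=(x(z)+x_0)M(u,y).$$
Then $x(z)$ is the sum of $x_0M(w)$ over the nonempty suffixes $w$ of $z$. Hence $\Psi(z)=x(z)c$.

The map $X(\pi)=(\pi_i-1/N)_{i<N}$ is an affine bijection from the rows with sum one onto $\mathbb R^{N-1}$. With $\mathbf e^i$ the $i$-th unit row, let $W(u,y)$ be the matrix whose $i$-th row is
$$X^{-1}\big((X(\mathbf e^i)+x_0)M(u,y)\big).$$
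As $t\to0$, all these rows tend to $\pi^0$. So $P(y|u)=p_yW(u,y)$ defines an $\varepsilon$-uniform FPS for small $t$. Since $X$ is affine,
$$X(T(\pi,(u,y)))=(X(\pi)+x_0)M(u,y).$$
In particular $X(\pi(z))=x(z)$. Setting $R(i,u,y,j)=X(\mathbf e^j)c$ gives (a).

If $w$ is not a prefix of an accepted word, then $x_0M(w)=0$. This gives (b). In case (c), $M(u,y)=0$ for every $y$. ∎

### b) One-register machines

A *machine* has a finite set of lines, including distinct lines *in* and *out*. It acts on pairs $(\ell,m)$, where $\ell$ is a line and $m\ge1$ is an integer, by
$$(\ell,m)\mapsto(\sigma(\ell,m),h(\ell,m)),\qquad h(\ell,m)=\mu(\ell,m)\,m.$$
Here $\sigma$ and $\mu$ depend only on $\ell$ and $m \bmod 6$. The multiplier $\mu$ lies in $\{\frac13,\frac12,1,2,3\}$, and $h$ is always an integer. No step leads to *in*, and every pair $(\mathit{out},m)$ is fixed.

Started at $(\mathit{in},n)$, the machine *accepts* $n$ if it reaches $(\mathit{out},1)$. It *rejects* $n$ if it reaches $(\mathit{out},m)$ with $m>1$. Put $n_e=2^{2^e}$.

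**(3.2) Theorem** (Minsky [12, Chapter 14]). *For every partial computable $\chi:\mathbb N\to\{0,1\}$ there is a machine which, from $(\mathit{in},n_e)$, reaches $(\mathit{out},2^{\chi(e)})$ if $\chi(e)$ is defined, and otherwise never reaches out.*

In this simulation the exponents of 2 and 3 in the register serve as two counters. The first of these is in turn a prime-power code for the counters of a program computing $\chi$. Other prime factors are inert at both levels, and each program step takes at least one machine step.

If $\chi$ is total, the machine can therefore be made to reach *out* from every $(\mathit{in},n)$. It clears the second counter, stops if the first is zero, and otherwise clears the program's work counters before running it.

We always follow each instruction having $\mu\ne1$ by nine new lines that pass control on without changing the register. Then every run $(\ell_1,m_1),\dots,(\ell_s,m_s)$ ending at $(\mathit{out},1)$, wherever it starts, satisfies
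$$m_1+\dots+m_s\ge4m_1-3.\tag{3.3}$$
This is clear if $m_1=1$. Otherwise the register must change, and its first new value is at least $m_1/3$ and appears at least nine times.

## IV. THE DEPOSIT SYSTEM

Fix a machine and $\varepsilon$. Let $Y=\{0,1\}$, and let output 1 have probability $p=t^3\le\frac14$.

### a) Inputs

A *clock symbol* is $\circ$ (wait), $\bullet$ (tick), or $\diamond$ (release).

A *work symbol* is either the label *idle*, or a label $(\ell,i)$ marked open or closed. Here $\ell$ is a line and $1\le i\le7$. Put $i^+=i+1$ for $i<7$, and $7^+=2$. A counter started at 1 thus records its position modulo 6 and never returns to 1.

The inputs are a special symbol $*$ (quit), together with all pairs of a clock symbol and a work symbol that obey three restrictions:

1. On line *in*, the work symbol is closed exactly when the clock ticks.
2. On line *out*, the work symbol is closed.
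3. The symbol $\diamond$ occurs only with line *out*.

Each letter $(u,y)$ with $u\ne*$ *prescribes* the next label:

| output | input $u$ | next label |
|---|---|---|
| 0 | ticks | $(\mathit{in},1)$ |
| 0 | does not tick | idle |
| 1 | idle | idle |
| 1 | $(\ell,i)$, open | $(\ell,i^+)$ |
| 1 | $(\ell,i)$, closed | $(\sigma(\ell,i),1)$ |

A *violation* is a pair of consecutive letters, neither having input $*$, in which the second lacks the prescribed label.

A *block* $[\ell,m]$ is a word of $m$ letters, all with output 1. Its labels start at $(\ell,1)$ and advance by $i\mapsto i^+$, and only its last work symbol is closed. Distinct occurrences of blocks cannot overlap. There is no block $[\mathit{out},m]$ with $m>1$.

### b) Rewards

Put
$$\kappa(n,n')=2p^{3n+n'}-p^{2n+2n'}=p^{4n}-p^{2n}(p^n-p^{n'})^2.$$
The following patterns are paid for. None contains $*$, and the first two constrain only the clock symbols.

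| rule | pattern | payment |
|---|---|---|
| R1 | $\bullet\circ^{n-1}\bullet$ | $-p^{4n}$ |
| R2 | $\bullet\circ^{n-1}\bullet\circ^{n'-1}$, then $\bullet$ or $\diamond$ | $\kappa(n,n')$ |
| R3 | $[\ell,m]$ | $-p^{4h(\ell,m)}$ |
| R4 | $[\ell',m']$ with $\ell'\ne\mathit{in}$ | $-p^{3m'}$ |
| R5 | $[\ell,m][\ell',m']$ with $\ell'\ne\mathit{in}$ | $2p^{2h(\ell,m)+m'}$ |
| R6 | a violation | $-1$ |

These are finitely many rules in the sense of Section III. Split R2 into its two monomials, and split R3 and R5 according to $\ell$ and $m\bmod6$. The exponents of $t$ per letter are then among $3,6,9,12,6\mu,12\mu$, all positive integers. Give exponent 1 to the first letter in R1 and R2 and to both letters in R6, and compensate in the coefficients.

The automata do not depend on $t$. We choose $t$ small and apply Lemma (3.1). The resulting FPS is the *deposit system* of the machine. To *start from $z$* means to use the initial distribution $\pi(z)$ and to regard $z$ as the beginning of the history.

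### c) Accounting

If the clock symbols of $z$ end in $\bullet\circ^{n-1}\bullet\circ^j$, with no intervening $*$, put
$$\Phi(z)=\max_{n'>j}\kappa(n,n')=\kappa(n,\max(n,j+1)).$$
Otherwise put $\Phi(z)=0$. Thus $\Phi\ge0$ is the best refund still available.

The *clock loss* of a step is the decrease in $\Phi$ minus the payments under R1 and R2. It is nonnegative: waiting cannot increase $\Phi$, a payment under R2 is at most the old value of $\Phi$, and the charge R1 equals the new value.

Call a word *settled* if it is empty or its last output is 0. Starting from a settled word, divide time into *rounds*, each ending at the next output 0. The *plan* of a round is the infinite word that the strategy would produce if all further outputs were 1. Given the history at the start of the round, the plan's $j$-th input is used with probability $p^{j-1}$. A block of the plan ending at position $j$ is completed with probability $p^j$.

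Let $-\Lambda$ be the conditional expected payment during the round under R3–R6. Consider a block $[\ell,m]$ of the plan ending at position $j$, and write $h=h(\ell,m)$. If it is immediately followed by a block on a line other than *in*, let $m'$ be that block's length. Otherwise let $m'=\infty$, with $p^\infty=0$.

Combine R3 for the first block, R4 for the second, and R5 for the pair. Their contribution to $\Lambda$ is
$$p^{j+4h}+p^{j+m'}\big(p^{3m'}-2p^{2h+m'}\big)=p^j\big(p^{2h}-p^{2m'}\big)^2.\tag{4.1}$$
This is zero if $m'=h$, and is at least $\frac12p^{\,j+4\min(h,m')}$ otherwise. A violation ending at position $j$ contributes $p^{j-1}$. The only terms left are unpaired charges under R4. So $\Lambda$ is a sum of nonnegative terms.

Let $L_J$ be the sum of all clock losses and all values of $\Lambda$ in the first $J$ rounds, and let $L=\lim L_J$. Let $\tau_J$ be the time at which round $J$ ends, and $z^J$ the history then. Rewards are bounded and $\tau_J$ is integrable. Hence, for every strategy started from a settled $z$,
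$$E\Big\{\sum_{k<\tau_J}r(k)+\Phi(z^J)\Big\}=\Phi(z)-EL_J.\tag{4.2}$$

**(4.3) Lemma.** *The deposit system has $g=0$. Let $v$ be any normalized solution.*

*(a) For $0<\lambda\le1$ we have $\theta\le f_\lambda^k\theta\le f^k\theta\le v$. The iterates $f^k\theta$ increase to $v^*$, so $v^*$ does not depend on $\lambda$ and $v^*\le v$.*

*(b) If $z$ is settled, then $v(\pi(z))\le\Phi(z)$.*

*(c) A strategy greedy for $v$, started from a settled $z$, satisfies $v(\pi(z))\le\Phi(z)-EL$.*

*Proof.* By Lemma (3.1c), the input $*$ earns zero and leads to $\pi^0$. Any $K$-step strategy can therefore be continued by $*$ forever without changing its expected total reward. Applying (4.2) to the empty word with $J>K$ gives $[f^K\theta](\pi^0)=0$. So $g=0$.

(a) The input $*$ also shows that $f\theta\ge\theta$ and $v\ge\theta$. The inequalities follow by monotonicity and induction. All the functions involved vanish at $\pi^0$. Taking $v=v^*$ and using Theorem (2.3) gives the convergence.

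(b) Run a strategy greedy for $v$ from $z$ for $K$ steps, producing a word $z'$. Run the same strategy from the empty word. Outputs have the same law in both experiments, so we may use the same $z'$. The expected sum of the rewards and the final value of $v$ equals $v(\pi(z))$ in the first experiment. It is at most $v(\pi^0)=0$ in the second.

The payments differ only through occurrences of patterns that begin in $z$ and end in $z'$.

- There are none under R3–R5, because $z$ is settled.
- Those under R6 are negative.
- At most one occurrence of R2 has its middle tick in $z$. It pays at most $\Phi(z)$.
- Any other such occurrence of R2 extends an occurrence of R1 that also crosses the boundary. The two together pay at most zero.

Consequently
$$v(\pi(z))\le\Phi(z)+E\{v(\pi(zz'))-v(\pi(z'))\}.$$
Let $K\to\infty$, using (2.2) and the uniform continuity of $v$.

(c) By optional stopping, $v(\pi(z))=E\{\sum_{k<\tau_J}r(k)+v(\pi(z^J))\}$. Apply (b) and (4.2), and let $J\to\infty$. ∎

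### d) The value of a deposit

An *$n$-word* is a settled word whose clock symbols end in $\bullet\circ^{n-1}\bullet$. It has $\Phi=p^{4n}$.

**(4.4) Lemma.** *Let $z$ be an $n$-word and $v$ a normalized solution.*

*(a) If the machine accepts $n$, then $v(\pi(z))=p^{4n}$.*

*(b) If the machine rejects $n$, every strategy started from $z$ has $EL\ge\frac12p^{4n}$. Hence $v(\pi(z))\le\frac12p^{4n}$.*

*(c) If the machine does not accept $n$ within $K$ steps, then $[f^K\theta](\pi(z))\le\frac12p^{4n}$.*

*Proof.* The *regular* continuation of the clock is $(\circ^{n-1}\bullet)^\infty$. The *departure* is the first step, if there is one, that deviates from it. Playing $*$ counts as a deviation. The departure is *clean* if it replaces a tick by $\diamond$.

Any other departure has clock loss at least
$$p^{4n}(1-p)^2\ge\tfrac12p^{4n}.\tag{4.5}$$
Indeed, an early $\bullet$ or $\diamond$ collects $\kappa(n,n')$ with $n'<n$. Waiting through a scheduled tick lowers $\Phi$ to $\kappa(n,n+1)$. Quitting loses all of $\Phi$.

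*Part (a).* Keep the clock regular and obey the prescribed labels. In each round that follows a tick, write the true run from $(\mathit{in},n)$, with one block for each configuration. After acceptance, keep repeating $[\mathit{out},1]$. At the first scheduled tick that falls on line *out*, play $\diamond$ instead, and use the clock symbol $\circ$ ever after.

This strategy has $L=0$. Almost surely some scheduled tick receives output 0 and is followed by enough outputs 1 to permit the release. Thus $\Phi(z^J)\to0$ almost surely. Since $v=fv$ and $v\ge0$, (4.2) gives
$$v(\pi(z))\ge E\sum_{k<\tau_J}r(k)\longrightarrow p^{4n}.$$
Lemma (4.3b) gives the reverse inequality.

*The cost of cheating.* Assume either that the machine does not accept $n$, or that it does not accept $n$ within $K$ steps and the strategy plays only $*$ from time $K$ on. We claim that
$$EL\ge\tfrac12p^{4n}\Pr\{\text{a departure occurs}\}.\tag{4.6}$$

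Consider a round that begins before the departure, and whose plan departs cleanly at position $j$. This departure takes place with conditional probability $p^{j-1}$. We show that
$$\Lambda\ge\tfrac12p^4\cdot p^{j-1}.\tag{4.7}$$
This is immediate if a violation ends at one of the first $j$ positions.

Otherwise all of these labels are as prescribed. An idle label would persist, so the plan starts with $(\mathit{in},1)$, just after a tick. Its first $j$ letters therefore form blocks $[\ell_1,m_1]\cdots[\ell_s,m_s]$ with $\ell_{i+1}=\sigma(\ell_i,m_i)$. The three restrictions on inputs give
$$(\ell_1,m_1)=(\mathit{in},n),\qquad(\ell_s,m_s)=(\mathit{out},1).$$
By our assumption this is not a true run; in the second case note that $s\le j\le K$.

Let $i$ be the last index with $m_{i+1}\ne h(\ell_i,m_i)$, and let block $i$ end at position $j'$. The later blocks do form a run, so (3.3) gives $j-j'\ge4m_{i+1}-3$. By (4.1),
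$$\Lambda\ge\tfrac12p^{\,j'+4m_{i+1}}\ge\tfrac12p^{\,j+3}.$$
This proves (4.7).

Summing over rounds, the expected total of the $\Lambda$'s is at least $\frac12p^4$ times the probability of a clean departure. Together with (4.5) and $p^4\ge p^{4n}$, this proves (4.6).

*Part (c).* Continue an optimal $K$-step strategy by $*$. Departure is then certain, and $\Phi(z^J)=0$ for $J>K$. Combine (4.2) and (4.6).

*Part (b).* We may assume $EL<\infty$. By (4.6) it suffices to show that departure is almost sure.

Let $(\ell_1,m_1),\dots,(\ell_s,m_s)$ now be the true run from $(\mathit{in},n)$, up to its first arrival at *out*. Then $m_s>1$. Put $H=m_1+\dots+m_s$. Call a round *critical* if it begins just after a tick and before the departure.

Suppose that the plan of a critical round does not depart in its first $H$ positions. We show that $\Lambda\ge\frac12p^{5H}$. This is clear if a violation ends at one of those positions. If none does, the plan begins with $[\mathit{in},n]$. Let $i\le s$ be maximal such that it begins with $[\ell_1,m_1]\cdots[\ell_i,m_i]$. Then $i<s$, since $[\mathit{out},m_s]$ is not a block. The next label is $(\ell_{i+1},1)$. By maximality, the term (4.1) for block $i$ has $m'\ne h=m_{i+1}$, and so is at least $\frac12p^{5H}$.

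Since $L<\infty$ almost surely, only finitely many critical rounds are of this kind. Every other critical round contains the departure with conditional probability at least $p^H$, so the expected number of those is at most $p^{-H}$.

Thus there are almost surely finitely many critical rounds. But almost surely infinitely many scheduled tick times receive output 0. If there were no departure, each would start a critical round. Departure is therefore almost sure. The bound on $v$ follows from Lemma (4.3c). ∎

## V. THE NONCOMPUTABILITY THEOREM

### a) The lower bound

A *computable rate* is a computable nonincreasing sequence of positive rationals $B_k$ tending to zero.

**(5.1) Theorem.** *For every $0<\varepsilon<1$ there is a rational $\varepsilon$-uniform FPS, with two outputs and gain zero, that has the following properties.*

*(i) An oracle computes some solution if and only if it is PA. In particular, no solution is computable.*

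*(ii) An oracle computes the limit $v^*$ of value iteration if and only if it computes the halting problem.*

*(iii) For every computable rate $(B_k)$ and all sufficiently large $k$,*
$$|f_\lambda^k\theta-v|\ge B_k\quad\text{for every solution }v\text{ and every }0<\lambda\le1.$$

*Proof.* Let $\chi(e)=b$ for $e\in A_b$, with $\chi$ undefined elsewhere. Take the deposit system of the machine given by Theorem (3.2). For each $e$ choose an $n_e$-word effectively, and let $\pi^{(e)}$ be its estimate. This is a rational point computable from $e$. Put $d_e=p^{4n_e}$.

(i) By Lemma (4.4), every solution satisfies
$$v(\pi^{(e)})-v(\pi^0)=d_e\quad(e\in A_0),\qquad v(\pi^{(e)})-v(\pi^0)\le d_e/2\quad(e\in A_1).$$
Approximate this difference within $d_e/8$ and compare the result with $3d_e/4$. This separates $A_0$ from $A_1$, so any oracle that computes $v$ is PA. The converse is Proposition (5.3a) below.

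(ii) By Lemmas (4.3a) and (4.4), $v^*(\pi^{(e)})$ equals $d_e$ for $e\in A_0$ and is at most $d_e/2$ for every other $e$. Thus $v^*$ computes $A_0$. Conversely, at rational $\pi$ the number $v^*(\pi)$ is the increasing limit of the computable rationals $[f^k\theta](\pi)$. The halting problem computes such limits.

(iii) By the recursion theorem there is a computable sequence of indices $e(0),e(1),\dots$ such that program $e(i)$ does the following on any input.

1. It finds the least $K_i\ge i$ with $B_{K_i}\le d_{e(i+1)}/2$.
2. It runs our machine on $n_{e(i)}$ for $K_i$ steps.
3. It diverges if the machine has accepted, and otherwise outputs 0.

Acceptance within $K_i$ steps would make $\chi(e(i))$ undefined, contrary to Theorem (3.2). So $\chi(e(i))=0$, and the machine accepts $n_{e(i)}$, but only after more than $K_i$ steps.

Given $k>K_0$, take the least $i$ with $K_i\ge k$. By Lemmas (4.3a) and (4.4c), the function $f_\lambda^k\theta$ vanishes at $\pi^0$ and is at most $d_{e(i)}/2$ at $\pi^{(e(i))}$. Every solution rises by $d_{e(i)}$ between these two points. Since $K_{i-1}<k$,
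$$|f_\lambda^k\theta-v|\ge d_{e(i)}/2\ge B_{K_{i-1}}\ge B_k.\qquad∎$$

**(5.2) Corollary.** *For this system there is no computable function $F$ such that, for all $j$ and all continuous $w$, the inequality $|fw-w|\le2^{-F(j)}$ implies $|w-v|\le2^{-j}$ for some solution $v$.*

*Proof.* The operator $f$ is nonexpansive in the supremum norm and preserves the bounded convex set $\{w:\theta\le w\le v^*\}$. For any such map, iteration with damping $\frac12$ has residual $O(k^{-1/2})$ [4]. A computable $F$ would then give a computable rate that eventually exceeds the distance from $f_{1/2}^k\theta$ to the solution set. This contradicts (iii). ∎

### b) The matching upper bound

**(5.3) Proposition.** *Let a rational FPS be reachable and detectable.*

*(a) Every PA oracle computes a solution, together with a stationary policy that is optimal from every rational initial distribution.*

*(b) If the normalized solution is unique, it is computable.*

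*(c) From every rational initial distribution, some computable nonstationary strategy is optimal.*

*Proof.* Take rational bounds $C$ for $|v^*|$ and $Q$ for the range of $R$, and take $a$ rational. With $K=k\zeta$,
$$v^*(\pi)+Kg=\max_\gamma E_{\pi,\gamma}\Big\{\sum_{i<K}r(i)+v^*(T(\pi,z(K)))\Big\}.$$
The estimates in [14, (3.15)–(3.20)] give $|v^*(\pi)-v^*(\pi')|\le C\,D[\pi,\pi']$ and
$$E_{\pi,\gamma}\,D[T(\pi,z(K)),T(\pi^0,z(K))]\le4a^k.$$
Replacing $T(\pi,z(K))$ by $T(\pi^0,z(K))$ therefore changes each expectation by at most $4Ca^k$. After the replacement, each expectation is linear in $\pi$, with coefficients in an interval of length $KQ+C$. Hence $v=v^*$ satisfies
$$|v(\pi)-v(\pi')|\le8Ca^k+(k\zeta Q+C)\,|\pi-\pi'|\qquad\text{for all }k.\tag{5.4}$$

Consider the arrays $(v(\pi),\omega(\pi))\in[-C,C]\times U$, indexed by rational $\pi$, that satisfy the following conditions:

- $v(\pi^0)=0$ and (5.4) holds;
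- $[fv-v](\pi)=[fv-v](\pi^0)$;
- $\omega(\pi)$ attains the maximum in $[fv](\pi)$.

Since $T$ preserves rationality, this is a computable list of closed, rational, piecewise linear conditions, each involving finitely many coordinates. The arrays form a nonempty effectively closed set. Passing to binary expansions, a PA oracle computes one of them. By (5.4) its $v$ extends continuously to $\Pi$, and the extension is a solution. The policy $\omega$ is greedy from every rational initial distribution. This proves (a).

Under uniqueness, compactness shows that finitely many of the conditions confine $v(\pi)$ to an interval of any prescribed length. Such a finite list can be found by search. This proves (b).

For (c), use epochs of lengths $K=1,2,\dots$. In each, play an optimal $K$-step strategy for the current rational estimate. The epoch earns at least $Kg-C$ in expectation, so the expected average reward tends to $g$. ∎

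### c) Unique solutions

Uniqueness restores computability, but it yields no rate common to all systems.

**(5.5) Theorem.** *For every $0<\varepsilon<1$ and every computable rate $(B_k)$, there is a rational $\varepsilon$-uniform FPS with a unique normalized solution $v^*$ such that $|f_\lambda^k\theta-v^*|\ge B_k$ for all large $k$ and all $0<\lambda\le1$.*

*Proof.* Choose a computable sequence $K_e\ge e$ with
$$B_{K_e}\le\tfrac12(e+1)^{-4n_{e+1}}.$$
By the remarks after Theorem (3.2), there is a machine that reaches *out* from every $(\mathit{in},n)$ and accepts each $n_e$ after more than $K_e$ steps. Take its deposit system.

For large $k$, the least $e$ with $K_e\ge k$ satisfies $e\ge1/p$. Lemmas (4.3a) and (4.4) then give
$$|f_\lambda^k\theta-v^*|\ge\tfrac12p^{4n_e}\ge B_{K_{e-1}}\ge B_k.$$

For uniqueness, let $v$ be a normalized solution and put $\delta=v-v^*\ge0$. Under a strategy greedy for $v$, the process $\delta(\eta(k))$ is a bounded submartingale. Start it from a settled word $z$. By Lemma (4.3c), $EL<\infty$. We show that its limit is almost surely zero.

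Suppose first that, for some $n$, the history is an $n$-word infinitely often. If $n$ is accepted, then $\delta=0$ at those times by Lemma (4.4a). For rejected $n$ this event is null. Indeed, the conditional expectation of $L-L_J$ given the first $J$ rounds tends to zero almost surely, whereas Lemma (4.4b) makes it at least $\frac12p^{4n}$ at every $n$-word.

Suppose instead that this happens for no $n$. Each tick receives output 0 with conditional probability $1-p$. So, almost surely on this event, each pattern $\bullet\circ^{n-1}\bullet$ occurs only finitely often. It follows from the definition of $\Phi$ that $\Phi\to0$. At the ends of rounds $0\le\delta\le\Phi$, by Lemma (4.3).

The limit is thus zero, and so $\delta(\pi(z))=0$ for every settled $z$. Finally, start the submartingale from an arbitrary $\pi$. By (2.2), the estimate after $J$ rounds is within $2\varepsilon^J$ of a point where $\delta$ vanishes. Uniform continuity gives $\delta(\pi)=0$. ∎

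## VI. STATIONARY CONTROLLERS

The nonstationarity in Proposition (5.3c) cannot be removed.

**(6.1) Theorem.** *For every $0<\varepsilon<1$ there is a rational $\varepsilon$-uniform FPS with three outputs such that an oracle computes a deterministic stationary policy optimal from $\pi^0$ if and only if it is PA.*

*Proof.* Sufficiency is Proposition (5.3a). We construct a system for which PA is necessary.

*The machine.* Take two copies of the machine in Theorem (5.1), with starting lines $\mathit{in}_0$ and $\mathit{in}_1$. In each, replace arrival at *out* by a parity test, reading an odd register as answer 0 and an even register as answer 1. On answer $1-b$, copy $b$ doubles the register and goes to *out*. On answer $b$ it loops forever. No $n$ is rejected by both copies, and copy $b$ rejects $n_e$ for every $e\in A_{1-b}$.

*The system.* Let outputs 1 and 2 each have probability $p$, and let output 0 have the remaining probability. The inputs are the work symbols alone, required to be closed on line *out*.

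After output 1, labels are prescribed as before. After output 2, the permitted labels are idle, $(\mathit{in}_0,1)$ and $(\mathit{in}_1,1)$. After output 0, every label is permitted. Keep R3–R6, dropping the exception for starting lines in R4 and R5.

Call any word with outputs $0\,1^n\,2$, where $n\ge1$, a *question $n$*. Add two rules:

- A question $n$ pays $-p^{4n}$.
- A question $n$ followed immediately by a block $[\ell',m']$ pays $2p^{2n+m'}$.

Lemma (3.1) supplies the FPS.

*Its gain.* Rounds now end at any output other than 1. Assign the charge for a question to the round that follows it. The question then enters (4.1) exactly as a block ending at position 0 with $h=n$. Each round again has conditional expected payment $-\Lambda\le0$.

The value $\Lambda=0$ can be attained in every round. Stay idle except after a question $n$, and then write the run of a copy that does not reject $n$. So $g=0$.

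Conversely, suppose that $\Lambda=0$ in a round following a question $n$. Then the plan has no violation, and every term (4.1) vanishes. It therefore consists of the blocks of the true run from some $(\mathit{in}_b,n)$. Since $[\mathit{out},m]$ is not a block for $m>1$, copy $b$ does not reject $n$.

*Stationary policies.* In a paid pattern, output 0 occurs only as the first letter of a question or the second letter of a violation. By Lemma (3.1b), the estimates that follow an output 0 form a finite set of rational points.

Under a stationary policy $\omega$, these estimates form a finite Markov chain. The cycles between successive outputs 0 have independent geometric lengths. The expected reward of a cycle depends only on its initial estimate, and is nonpositive. If $\omega$ is optimal from $\pi^0$, this expected reward must be zero at some such estimate $\pi(z)$, where $z$ ends in output 0. Otherwise the average reward would be negative.

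Fix this $z$. For each $n$, the outputs $1^n2$ follow $z$ with positive probability, so the next round has $\Lambda=0$. Given $e$, simulate $\omega$ from $\pi(z)$ along the outputs $1^{n_e}2$. All estimates encountered are rational. The next input has label $(\mathit{in}_b,1)$ for a copy $b$ that does not reject $n_e$. Thus $b=0$ for $e\in A_0$ and $b=1$ for $e\in A_1$. Any oracle computing $\omega$ is therefore PA. ∎

## VII. CONCLUSIONS

For rational systems, reachability and detectability make the gain computable, and provide a computable optimal strategy from each rational initial distribution. They do not provide a computable continuous relative value function or a computable optimal deterministic stationary policy, however small the positive contraction factor of the estimator. PA oracles always suffice for these two objects, and our examples require them.

The construction uses many states and inputs, and it relies on random outputs to restart the computation. We do not know the least number of states for which Theorem (5.1) holds, or whether it can hold with a single output.
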